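\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{malgorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:} }{\hfill$\Box$\par\medskip}

\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ts}{t_{\phi}^*}
\newcommand{\tb}{\overline{t}_{\phi}}
\newcommand{\xb}{\overline{x}}
\newcommand{\oS}{\overline{S}}
\newcommand{\rb}{\overline{r}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\xls}{x^{\rm LS}}

\title{A short proof of the global exact penalty for the group zero-norm regularized least squares estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bi and Pan showed that the group zero-norm regularized least squares problem, written as a mathematical program with equilibrium constraints (MPEC), has a global exact penalty. We prove their theorem in a few lines and with no auxiliary lemma. A group that violates the equilibrium constraint can be repaired in two ways, and one tangent inequality shows that at least one repair lowers the penalized objective. The resulting threshold for the penalty parameter is never larger than the original one, is half of it for the SCAD, and has the best possible constant. We also derive the error bounds and the oracle property of their algorithm GEP-MSCRA from a single lemma, with smaller constants and with a correction of the stage count when only one group is active.
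\end{abstract}

\section{Introduction}\label{sec1}

In regression with categorical or multi-task data, the coefficients come in blocks that should be kept or discarded together. Let $\J_1,\ldots,\J_m$ be a partition of $\{1,\ldots,p\}$ into such blocks, and suppose that we observe
\begin{equation}\label{model}
 b=A\xb+\varepsilon,
\end{equation}
with design $A\in\mathbb{R}^{n\times p}$, unknown coefficients $\xb\in\mathbb{R}^p$ and noise $\varepsilon\in\mathbb{R}^n$. Put $f(x):=\frac{1}{2n}\|Ax-b\|^2$ and $\G(x):=(\|x_{\J_1}\|,\ldots,\|x_{\J_m}\|)^{\mathbb{T}}$. Given $\nu>0$ and a box $\Omega:=[-R,R]^p$ with $R>0$, the group zero-norm regularized estimator is
\begin{equation}\label{zero}
 \widehat{x}\in\mathop{\arg\min}_{x\in\Omega}\big\{\nu f(x)+\|\G(x)\|_0\big\}.
\end{equation}

The count $\|\G(x)\|_0$ is usually replaced by a surrogate such as the group Lasso \cite{YL06}, the SCAD \cite{FL01} or the MCP \cite{CZ10}. Bi and Pan \cite{BP18} instead rewrote \eqref{zero} as an MPEC that depends on a convex function $\phi$. Their main theorem \cite[Theorem 2.1]{BP18} says that a sufficiently large penalty on the equilibrium constraint leaves the set of global minimizers unchanged. The SCAD, the MCP and the capped $\ell_1$ function come from particular choices of $\phi$. Their proof takes three lemmas. It estimates a scalar value function on three intervals, compares each point with a truncated copy, studies the case of equality, and then checks two inclusions by way of \eqref{zero}.

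Liu, Bi and Pan \cite{LBP18} treat more general problems by combining truncation with uniform partial calmness, and Zhang, Pan and Bi \cite{ZPB20} give a further extension whose threshold depends on $\phi$ as in \cite{BP18}. The shortest related argument known to us is that of Le Thi, Pham Dinh, Le and Vo \cite[Section 5.2]{LPLV15}, who prove that the capped $\ell_1$ surrogate is exact on a box by setting one small coordinate to zero (see also \cite{BC20,PC21}). It uses the linearity of that surrogate below the cap. To reach the theorem of \cite{BP18} along this route, one must still eliminate the dual variable, compare the resulting surrogate with a capped $\ell_1$ function, and lift the conclusion back to the MPEC.

This paper makes two simplifications.
\begin{itemize}
\item {\bf The exact penalty from one inequality.} We look at a single group of a minimizer of the penalty problem. Optimality gives two upper bounds on the cost of this group, and we use one in each term of the tangent inequality of $\phi$ at $1$. There is no case distinction, truncation or surrogate, and the zero-norm does not appear. The tangent inequality is also used in \cite[Appendix B]{BP18} and \cite[Theorem 3.1]{LBP18}, and the deletion of one coordinate in \cite{LPLV15}. Proving exactness through the feasibility of penalized minimizers is standard; see \cite{YG16} for cardinality constraints. What we add is the way of combining the two bounds.

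\item {\bf The statistical guarantees from one lemma.} Theorems 4.1--4.3 of \cite{BP18} are proved there with five further lemmas and separate inductions for estimation and for selection. The same division occurs in T. Zhang's analyses of multi-stage convex relaxation \cite{TZ10,TZ13}; related contraction arguments appear in \cite{HZ12,PSZ19}. We keep Zhang's ideas of using first-order optimality and counting badly estimated coordinates, together with the usual cone argument \cite{BRT09}. The simplification is to leave the comparison point free, so that one chain of inequalities gives all three theorems.
\end{itemize}

We end with some notation. The norm $\|\cdot\|$ is Euclidean, $e$ is the all-ones vector, and $L_f$ is the Lipschitz constant of $f$ on $\Omega$. For $z\in\mathbb{R}^m$ and $S\subseteq\{1,\ldots,m\}$, we write $z_S$ for the subvector indexed by $S$ and $S^c$ for the complement of $S$.

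\section{The global exact penalty for the estimator $\widehat{x}$}\label{sec2}

Fix a function $\phi$ from the family $\Phi$ of \cite{BP18}. This means that $\phi:\mathbb{R}\to(-\infty,+\infty]$ is closed, proper and convex, $[0,1]\subseteq{\rm int}({\rm dom}\,\phi)$, $\phi(1)=1$, and $\phi$ has a unique minimizer $\ts$ on $[0,1]$, with $\phi(\ts)=0$. Thus $\phi$ is continuous and nonnegative on $[0,1]$. Its left derivative $\beta:=\phi_-'(1)$ is finite, and convexity gives the tangent inequality
\begin{equation}\label{tangent}
 1\le\phi(t)+\beta(1-t)\qquad\forall t\in[0,1].
\end{equation}
Taking $t=\ts$ shows that $\beta\ge 1/(1-\ts)\ge1$.

The MPEC associated with $\phi$ is
\begin{equation}\label{mpec}
 \min_{x\in\Omega,\,w\in[0,e]}\Big\{\nu f(x)+\sum_{i=1}^m\phi(w_i):\ \langle e-w,\G(x)\rangle=0\Big\}.
\end{equation}
The constraint forces $w_i=1$ on each nonzero group and allows $w_i=\ts$ on the others, so minimizing over $w$ returns \eqref{zero}. The penalty problem with parameter $\rho>0$ is
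\begin{equation}\label{penalty}
 \min_{x\in\Omega,\,w\in[0,e]}P(x,w),\qquad
 P(x,w):=\nu f(x)+\sum_{i=1}^m\big[\phi(w_i)+\rho(1-w_i)\|x_{\J_i}\|\big].
\end{equation}
Write $\mathcal{S}^*$ and $\mathcal{S}_\rho^*$ for the sets of global minimizers of \eqref{mpec} and \eqref{penalty}. The main result is the following theorem, proved in Appendix A.

\begin{theorem}\label{exact}
 If $\phi\in\Phi$ and $\rho>\nu L_f\,\phi_-'(1)$, then $\mathcal{S}_\rho^*=\mathcal{S}^*$.
\end{theorem}

To compare this with \cite{BP18}, let $\tb$ be the least $t\in[\ts,1)$ with $\frac{1}{1-\ts}\in\partial\phi(t)$. It exists because the convex function $\phi(t)-\frac{t-\ts}{1-\ts}$ vanishes at $\ts$ and at $1$, so its closed set of minimizers meets $[\ts,1)$.

\begin{remark}\rm
{\bf(a)} Theorem 2.1 of \cite{BP18} has the same conclusion for
\[
 \rho>\overline{\rho}:=\nu L_f\,\phi_-'(1)\,\frac{1-\ts}{1-\tb}.
\]
Since $\tb\ge\ts$, Theorem \ref{exact} contains it. For the SCAD one has $\phi(t)=\frac{(a-1)t^2+2t}{a+1}$ with $a>1$, $\ts=0$ and $\tb=\frac12$, so the threshold is halved.

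\medskip\noindent
{\bf(b)} For no $\phi\in\Phi$ can the factor $\beta=\phi_-'(1)$ be replaced by a smaller constant. Take $n=p=m=1$, $A=R=1$, $b>1$ and $\nu=1/(b-\frac12)$. Then $f$ decreases on $\Omega$ and $\nu f(0)=\nu f(1)+1$, so $(1,1)\in\mathcal{S}^*$. For any $\rho<\beta$, the function $P(1,\cdot)$ has left derivative $\beta-\rho>0$ at $1$, so $(1,1)\notin\mathcal{S}_\rho^*$. Finally, $\nu L_f=(b+1)/(b-\frac12)\to1$ as $b\to\infty$.
\end{remark}

\section{The GEP-MSCRA and its weights}\label{sec3}

The multi-stage convex relaxation approach of \cite{BP18} updates $x$ and $w$ in turn.

\begin{malgorithm}[GEP-MSCRA]\rm
Take $w^0\in[0,\tb e]$, and set $\lambda^0:=1/\nu$ and $\lambda^k:=\rho/\nu$ for $k\ge1$. For $k=1,2,\ldots$, choose
\begin{align}
 x^k&\in\mathop{\arg\min}_{x\in\Omega}\big\{f(x)+\lambda^{k-1}\langle e-w^{k-1},\G(x)\rangle\big\},\label{xstep}\\
 w_i^k&\in\mathop{\arg\min}_{t\in[0,1]}\big\{\phi(t)-\rho t\|x^k_{\J_i}\|\big\},\qquad i=1,\ldots,m.\label{wstep}
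\end{align}
\end{malgorithm}

The parameter $\rho>0$ may be selected after $x^1$ is known. We do not require $\rho>\overline{\rho}$; see Remark \ref{rem-oracle}(b). Put $\tau:=\frac{1}{(1-\ts)\rho}$, so that $\rho\tau\le\beta$. All that we need from \eqref{wstep} is that, for $k\ge1$,
\begin{equation}\label{weights}
 \rho\|x^k_{\J_i}\|>\beta\ \Longrightarrow\ w_i^k=1,
 \qquad\quad
 \|x^k_{\J_i}\|<\tau\ \Longrightarrow\ w_i^k\le\tb.
\end{equation}
Indeed, the convex objective in \eqref{wstep} has a negative left derivative at $1$ in the first case, and the positive subgradient $\rho(\tau-\|x^k_{\J_i}\|)$ at $\tb$ in the second.

\section{Statistical guarantees}\label{sec4}

Let $\oS:=\{i:\xb_{\J_i}\ne0\}$ and $\rb:=|\oS|$. Let $\mathcal{C}$ be the set of $z\in\mathbb{R}^p$ such that
\[
 \sum_{i\notin S}\|z_{\J_i}\|\le\frac{2}{1-\tb}\sum_{i\in S}\|z_{\J_i}\|
 \quad\text{for some $S\supseteq\oS$ with $|S|\le1.5\rb$}.
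\]
As in \cite{BP18}, we assume in this section and in Appendix B the restricted strong convexity (RSC) condition: there is $\kappa>0$ with $\frac{1}{2n}\|Az\|^2\ge\kappa\|z\|^2$ for all $z\in\mathcal{C}$. The weak groups and the badly estimated groups are
\[
 D:=\big\{i\in\oS:\rho\|\xb_{\J_i}\|\le2\beta\big\},\qquad
 F^k:=\big\{i:\big|\|x^k_{\J_i}\|-\|\xb_{\J_i}\|\big|\ge\tau\big\}\quad(k\ge1),
\]
and $F^0:=\oS$. The parameter ranges in \cite[Theorems 4.1--4.3]{BP18} share the form
\begin{equation}\label{window}
 1/M\le\nu\le 1/K,\qquad K\nu\le\rho\le\sqrt{M\nu},
\end{equation}
for constants $K\ge0$ and $M>0$ given below, where $1/0=+\infty$. Since $\rho\max(1,\rho)\le\max(1,\rho^2)\le M\nu$, these ranges imply
\begin{equation}\label{lambda}
 K\le\lambda^k\le\lb:=\max(1,\rho)/\nu\le M/\rho\qquad\forall k\ge0.
\end{equation}
Both theorems of this section are proved in Appendix B.

\subsection{Error bounds for the iterates}

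\begin{theorem}\label{errors}
 Let $\xb\in\Omega$ and $\widehat{\varepsilon}:=\frac1nA^{\mathbb{T}}\varepsilon$. Suppose that \eqref{window} holds with
 \[
  K=\frac{3-\tb}{1-\tb}\|\G(\widehat{\varepsilon})\|_\infty,\qquad
  M=\frac{(3-\tb)\kappa}{\sqrt3(4-2\tb)(1-\ts)}.
 \]
 Then, for every $k\ge1$,
 \begin{align}
  \|x^k-\xb\|&\le\frac{9\lambda^{k-1}}{8\kappa}\sqrt{\rb},\label{bound1}\\
  \|x^k-\xb\|&\le\frac{5}{7\kappa}\Big(\|[\G(\widehat{\varepsilon})]_{\oS}\|+\frac{\rho}{\nu}\sqrt{|D|}\Big)+0.3^{\,k-1}\|x^1-\xb\|.\label{bound2}
 \end{align}
\end{theorem}

\begin{remark}\rm
Theorems 4.1 and 4.2 of \cite{BP18} are these two bounds with $\frac98$, $\frac57$ and $0.3$ replaced by the larger numbers $\sqrt{1.5}\,\frac{4-2\tb}{3-\tb}$, $\frac{\sqrt3}{\sqrt3-1}$ and $\frac1{\sqrt3}$. The hypothesis $\xb\in\Omega$ is implicit there; it is used at the start of their Appendix C.
\end{remark}

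\subsection{Group selection consistency}

Assume that $\rb\ge1$, and let $\xls$ minimize $f$ among the vectors of $\mathbb{R}^p$ that vanish on all groups outside $\oS$. These vectors lie in $\mathcal{C}$, so $\xls$ is unique by the RSC. By the normal equations, $\varepsilon^{\rm LS}:=\nabla f(\xls)$ vanishes on the groups in $\oS$. On these groups, $\xls-\xb$ is the vector called $\widehat{\varepsilon}^{\dagger}$ in \cite{BP18}.

\begin{theorem}\label{oracle}
 Let $\xls\in\Omega$ and $c_0:=1+3\sqrt5$. Suppose that \eqref{window} holds with $K=\frac{2\|\G(\varepsilon^{\rm LS})\|_\infty}{1-\tb}$ and $M=\frac{4\kappa}{(1-\ts)c_0}$, and that
 \begin{equation}\label{signal}
  \rho>\max\bigg(\frac{2\beta}{\min_{i\in\oS}\|\xb_{\J_i}\|},\ \frac{4\kappa\nu\|\G(\xls-\xb)\|_\infty}{1-\tb}\bigg).
 \end{equation}
 Then $q:=\frac{\max(1,\rho)\rho(1-\ts)c_0}{6\nu\kappa}\le\frac23$ and, for every $k\ge1$,
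 \begin{equation}\label{contract}
  \|x^k-\xls\|\le\frac{\max(1,\rho)}{2\nu\kappa}\sqrt{|F^{k-1}|},\qquad
  \sqrt{|F^k|}\le\frac{q}{\sqrt5}\sqrt{|F^{k-1}|}.
 \end{equation}
 Moreover, with $\overline{k}:=\big\lceil\frac{\ln\rb}{2\ln(1/q)}\big\rceil+1$, we have $x^k=\xls$ and ${\rm supp}(\G(x^k))=\oS$ for all $k\ge\max(\overline{k},2)$.
\end{theorem}

\begin{remark}\label{rem-oracle}\rm
{\bf(a)} Theorem 4.3 of \cite{BP18} has the larger factors $\max(1,\sqrt5\rho/2)/(\nu\kappa)$ and $q$ in \eqref{contract}, and asserts $x^k=\xls$ for $k\ge\overline{k}$. This is our range whenever $\rb\ge2$. For $\rb=1$ it would give $x^1=\xls$, which can fail. Indeed, the data $n=p=m=1$, $A=1$, $\xb=b=R=3$, $\kappa=\frac12$, $\phi(t)=t$, $\nu=4$, $\rho=1$ satisfy the hypotheses, but $x^1=\frac{11}{4}$ and $\xls=3$.

\medskip\noindent
{\bf(b)} The description of the algorithm in \cite{BP18} asks for $\rho>\overline{\rho}$. The statistical proofs there do not use this, and it must be dropped if Theorem \ref{oracle} is not to be vacuous. Indeed,
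$L_f\|\xls\|\ge-\langle\nabla f(0),\xls\rangle=\frac1n\|A\xls\|^2\ge2\kappa\|\xls\|^2$,
while the proof in Appendix B shows that $\|\xls\|>\tau$ and $\rho/\nu\le0.6\kappa\tau$. Hence $\rho<\nu L_f\le\overline{\rho}$.
\end{remark}

\section{Conclusions}

The global exact penalty of Bi and Pan follows from two changes to a single group and the tangent inequality \eqref{tangent}, and this argument gives the optimal dependence of the threshold on $\phi$. The estimation and selection guarantees of the GEP-MSCRA are one estimate, applied at the true vector and at the oracle solution. We have not revisited the result on local minimizers, the probabilistic corollaries or the numerical work in \cite{BP18}.

\section*{Appendix A}

\begin{proof}[The proof of Theorem \ref{exact}]
The function $P$ is continuous on the compact set $\Omega\times[0,e]$, so $\mathcal{S}_\rho^*\ne\emptyset$. Problem \eqref{mpec} minimizes the same function $P$ over a subset. It therefore suffices to show that every $(x,w)\in\mathcal{S}_\rho^*$ lies in this subset.

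Suppose not. Then some group has $s:=\|x_{\J_i}\|>0$ and $t:=w_i<1$. Let $c:=\phi(t)+\rho s(1-t)>0$ be its term in $P$. Replacing $w_i$ by $1$ adds $1-c$ to $P$. Replacing $(x_{\J_i},w_i)$ by $(0,\ts)$ adds at most $\nu L_fs-c$. Both new points lie in $\Omega\times[0,e]$, so optimality gives
\[
 c\le1\qquad\text{and}\qquad c\le\nu L_fs.
\]
Multiply \eqref{tangent} by $c$ and use one of these bounds in each term:
\[
 c\ \le\ c\,\phi(t)+c\,\beta(1-t)\ \le\ \phi(t)+\nu L_f\beta\,s(1-t)\ <\ \phi(t)+\rho s(1-t)\ =\ c.
\]
This is a contradiction.
\end{proof}

\section*{Appendix B}

Theorems \ref{errors} and \ref{oracle} come from the cases $u=\xb$ and $u=\xls$ of the next lemma.

\begin{alemma}\label{key}
 Let $u\in\Omega$ vanish on all groups outside $\oS$, let $g:=\G(\nabla f(u))$, and let $0<\mu\le\tau-\|\G(u-\xb)\|_\infty$. Suppose that
 \begin{equation}\label{hyp}
  \|g_{\oS}\|_\infty+\frac{2}{1-\tb}\|g_{\oS^c}\|_\infty\le\lambda^k\le0.6\,\kappa\mu\qquad\forall k\ge0.
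 \end{equation}
 Then, for every $k\ge1$,
 \begin{equation}\label{chain}
  \mu\sqrt{|F^k|}\ \le\ \|x^k-u\|\ \le\ \frac{\|g_{\oS}\|+\lambda^{k-1}\sqrt{|F^{k-1}\cup D|}}{2\kappa}\ \le\ \frac{9\lambda^{k-1}}{8\kappa}\sqrt{\rb}.
 \end{equation}
\end{alemma}

\begin{proof}
We prove \eqref{chain} assuming that $S:=\oS\cup F^{k-1}$ has at most $1.5\rb$ elements. This holds for $k=1$. It then holds for all $k$ by induction, because \eqref{chain} and \eqref{hyp} give $|F^k|\le0.675^2\,\rb\le0.5\rb$.

Write $\lambda:=\lambda^{k-1}$, $v:=e-w^{k-1}$, $\delta:=x^k-u$, $d:=\G(\delta)$ and $B:=F^{k-1}\cup D$, so that $S=\oS\cup B$. The first inequality in \eqref{chain} holds because $d_i\ge\mu$ for each $i\in F^k$, by the triangle inequality. For the second, note that
\begin{equation}\label{good}
 v_i=0\quad(i\in\oS\setminus B),\qquad v_i\ge1-\tb\quad(i\notin S).
\end{equation}
For $k=1$ this follows from $F^0=\oS$ and $w^0\le\tb e$. For $k\ge2$ it follows from \eqref{weights}, since $\rho\|x^{k-1}_{\J_i}\|>2\beta-\rho\tau\ge\beta$ for $i\in\oS\setminus B$, and $\|x^{k-1}_{\J_i}\|<\tau$ for $i\notin S$.

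First-order optimality in the convex problem \eqref{xstep}, tested at $u$, gives $\langle\nabla f(x^k),\delta\rangle\le\lambda\langle v,\G(u)-\G(x^k)\rangle$. Since $\nabla f(x^k)=\nabla f(u)+\frac1nA^{\mathbb{T}}A\delta$, we get
\[
 \frac1n\|A\delta\|^2\le\sum_{i\in\oS}(g_i+\lambda v_i)d_i+\sum_{i\notin\oS}(g_i-\lambda v_i)d_i.
\]
Let $\gamma:=\|g_{\oS}\|_\infty$. By \eqref{hyp}, $g_i\le\frac12(1-\tb)(\lambda-\gamma)\le\lambda$ for $i\notin\oS$. Using this, \eqref{good} and $0\le v\le e$, we obtain
\[
 \frac1n\|A\delta\|^2+\frac{(1-\tb)(\lambda+\gamma)}{2}\sum_{i\notin S}d_i
 \ \le\ \sum_{i\in\oS}g_id_i+\lambda\sum_{i\in B}d_i
 \ \le\ (\lambda+\gamma)\sum_{i\in S}d_i.
\]
The two outer expressions show that $\delta\in\mathcal{C}$. By the RSC, the left expression is then at least $2\kappa\|\delta\|^2$. By the Cauchy--Schwarz inequality, the middle one is at most $(\|g_{\oS}\|+\lambda\sqrt{|B|})\|\delta\|$. This proves the second inequality in \eqref{chain}. The third follows from $\|g_{\oS}\|\le\lambda\sqrt{\rb}$, $|B|\le1.5\rb$ and $1+\sqrt{1.5}<\frac94$.
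\end{proof}

\begin{proof}[The proof of Theorem \ref{errors}]
Take $u=\xb$ and $\mu=\tau$, so that $g=\G(\widehat{\varepsilon})$ by \eqref{model}. Condition \eqref{hyp} follows from \eqref{lambda}, because $K=(1+\frac{2}{1-\tb})\|g\|_\infty$ and $M/\rho\le\kappa\tau/\sqrt3<0.6\kappa\tau$. Now \eqref{bound1} is part of \eqref{chain}. For $k\ge2$, the chain at stage $k-1$ gives $\sqrt{|F^{k-1}\cup D|}\le\sqrt{|D|}+\|x^{k-1}-\xb\|/\tau$, so the chain at stage $k$ gives
\[
 \|x^k-\xb\|\le\frac{1}{2\kappa}\Big(\|g_{\oS}\|+\frac{\rho}{\nu}\sqrt{|D|}\Big)+0.3\,\|x^{k-1}-\xb\|.
\]
Iterating and using $\frac12\sum_{j\ge0}0.3^j=\frac57$ yields \eqref{bound2}.
\end{proof}

\begin{proof}[The proof of Theorem \ref{oracle}]
By \eqref{lambda}, $\lb\le4\kappa\tau/c_0$, so $q=\lb c_0/(6\kappa\tau)\le\frac23$. By \eqref{signal}, $D=\emptyset$ and $\|\G(\xls-\xb)\|_\infty\le\lb/(4\kappa)\le\tau/c_0$. Take $u=\xls$ and $\mu=\tau-\tau/c_0=3\sqrt5\,\tau/c_0$. Then
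\[
 g_{\oS}=0,\qquad \frac{2\|g\|_\infty}{1-\tb}=K\le\lambda^k,\qquad
 \frac{\lambda^k}{2\kappa\mu}\le\frac{\lb}{2\kappa\mu}=\frac{q}{\sqrt5}<0.3.
\]
Thus \eqref{hyp} holds, and \eqref{chain} gives both inequalities in \eqref{contract}. For $k\ge\max(\overline{k},2)$ it follows that
\[
 |F^{k-1}|\le5^{-(k-1)}q^{2(k-1)}\,\rb\le\tfrac15.
\]
Hence $F^{k-1}=\emptyset$, and $x^k=\xls$ by \eqref{contract}. Finally, $\|\xls_{\J_i}\|>2\beta/\rho-\tau/c_0>\tau$ for every $i\in\oS$, so ${\rm supp}(\G(\xls))=\oS$.
\end{proof}

\end{document}
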